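\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{E}
\let\Pr\relax \DeclareMathOperator{\Pr}{P}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Confidence sets for intentionally biased normal estimators\\ in any norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence sets centered at a normally distributed estimator of a vector or a function, with arbitrary bias and covariance, given a bound on its mean squared error in some norm.
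In every separable Banach space, the ball whose radius is $1.96$ times the root mean squared error bound has coverage probability at least $95\%$.
More generally, the scalar normal critical value is valid in every norm exactly when the confidence level is at least $2\Phi(\sqrt3)-1\approx91.7\%$, and no smaller value is valid in any norm.
If the largest standard error of a unit-norm linear functional is also known, a second ball is valid at levels of $90\%$ and above. It is optimal up to a small inflation of the root mean squared error bound, at most $2\%$ at the $95\%$ level.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We show how to turn a bound on mean squared error (MSE) into a confidence set for a vector or a function.
Smoothed, penalized, and averaged estimators accept bias in exchange for lower MSE.
Their advantage is often established for a whole coefficient vector or curve, with error measured in a norm, and it need not hold for each coordinate.
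Inference that exploits this advantage should therefore use the same norm.

For a scalar parameter, \citet{KL} found that the bias need not be estimated.
If a normal estimator has MSE at most $s_1^2$, such as the variance of an unbiased competitor, then the interval around it with half-length $1.96s_1$ covers with probability at least $95\%$.
By numerical analysis, they found the same for all levels above $91.7\%$.
They left vector-valued parameters and uniform confidence bands as open problems.

Our main result is that their rule holds unchanged in every dimension and every norm.
For any normal random element $X$ of a separable Banach space, with any mean and covariance,
\begin{equation}
\label{eqn:intro}
\Pr\Bigl(\norm{X}>z\sqrt{\E\norm{X}^2}\Bigr)\le 2[1-\Phi(z)]
\qquad\text{for all }z\ge\sqrt3 .
\end{equation}
In each space, neither the right-hand side nor the threshold $\sqrt3$ can be improved.
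Thus \eqref{eqn:intro} is the sharp Chebyshev inequality for normal distributions in this range.
At the $95\%$ level, Chebyshev's own inequality gives the multiplier $4.47$, the standard concentration bound (Gaussian isoperimetry combined with \citealp{Kwapien}) gives $2.65$, and \eqref{eqn:intro} gives $1.96$.

The worst case in \eqref{eqn:intro} puts all the error in one direction, so the resulting ball is conservative when the variance is spread over many directions.
Our second result uses one more number, the largest standard error of a unit-norm linear functional of the estimator.
At levels of $90\%$ and above, the shorter calibrated interval of \citet{KL} then also extends to every norm, after a small inflation of $s_1$.
We do not know whether this inflation can be removed at conventional levels.

The closest earlier result is that of \citet{SB}.
They prove \eqref{eqn:intro} for \emph{mean-zero} $X$ and \emph{Hilbert} norms, on the wider range $2[1-\Phi(z)]\le0.215$.
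Their analysis concerns weighted sums of chi-squared variables, so it covers neither bias nor the supremum norm.
To our knowledge, \eqref{eqn:intro} is new for general norms even with mean zero.
The S-inequality of \citet{LO} applies to every norm for mean-zero $X$, but it compares two quantiles of $\norm{X}$ and does not give the sharp relation between a quantile and the second moment.
In statistics, \citet{Donoho}, \citet{AK}, and \citet{LBD} construct confidence sets from a bound on the bias, while \citet{HC} recenter the usual sphere at the positive-part James--Stein estimator.

The difficulty is that a norm has two tails.
The classical Gaussian inequalities are sharp for half-spaces, and they cannot give \eqref{eqn:intro} by treating the norm simply as a convex Lipschitz function.
For standard normal $Z$, the variable $(Z+0.47)_+$ has second moment below one, yet it exceeds $1.96$ with probability $6.8\%$.
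Like \citet{LO}, we single out the direction of largest variance and treat its two sides separately.
To each side we apply the inequality of \citet{Ehrhard}, in the tangent-line form used by \citet{Kwapien}.
The main new step concerns the part of the second moment that is counted on both sides.
That part is itself a seminorm of a normal vector.
If it is small, the double counting can be paid for.
If it is large, then $\norm{X}$ is rarely near zero, which supplies the missing second moment.

Section~\ref{sec:setup} gives the setting.
Section~\ref{sec:scalar} treats the scalar case analytically, and Section~\ref{sec:main} proves the main result.
Section~\ref{sec:smaller} studies the second confidence set.
The appendix proves a version of the S-inequality that allows a nonzero mean, which both results use.

\paragraph{Notation and abbreviations}
Throughout, $Z$ is standard normal, with density $\phi$, distribution function $\Phi$, and $p$-quantile $z_p$.
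We write $\bPhi=1-\Phi$, $\Psi=2\Phi-1$, $x_+=\max(x,0)$, and $\E[W;A]=\E[W1_A]$.
The standard normal measure on $\R^d$ is $\gamma$, and $U(a,r)\equiv\Pr(\abs{a+Z}\le r)$.
Abbreviations are CI (confidence interval), CP (coverage probability), CS (confidence set), and MSE.

\section{Setup}
\label{sec:setup}

\subsection{Estimators and distributions}

The parameter $\theta$ lies in a real separable Banach space $\mathcal B\ne\{0\}$.
The estimator $\hat\theta_2$ is \emph{normal}: for every continuous linear functional $\ell$, the variable $\ell(\hat\theta_2)$ has a possibly degenerate normal distribution.
Its bias and covariance are restricted only by
\begin{equation}
\label{eqn:MSE}
\MSE(\hat\theta_2)\equiv\E\norm{\hat\theta_2-\theta}^2\le s_1^2 ,
\end{equation}
where $s_1>0$ is known.
Typically $s_1^2=\MSE(\hat\theta_1)$ for an unbiased normal estimator $\hat\theta_1$, in which case $s_1$ can be computed from the covariance of $\hat\theta_1$.
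Only Section~\ref{sec:smaller} uses the largest standard error
\begin{equation}
\label{eqn:s2}
s_2\equiv\sup_{\norm{\ell}\le1}\sqrt{\operatorname{Var}\ell(\hat\theta_2)}\le s_1 .
\end{equation}
For $\mathcal B=\R$, this is the setting of \citet{KL}.

\subsection{Confidence sets}

Let $q_1$ be the $(1-\alpha)$-quantile of $\norm{\hat\theta_1-\theta}$.
Matching the numbering of \citet{KL}, the benchmark and our first CS are
\begin{equation}
\label{eqn:CS}
\CS_1\equiv\{t\in\mathcal B:\norm{t-\hat\theta_1}\le q_1\},\qquad
\CS_2\equiv\{t\in\mathcal B:\norm{t-\hat\theta_2}\le z_{1-\alpha/2}s_1\}.
\end{equation}

\subsection{Applications}

With $\norm{x}^2=x'Wx$ for positive definite $W$, \eqref{eqn:MSE} bounds the weighted total MSE, and $\CS_2$ is an ellipsoid.
This covers ridge regression with normal errors and a nonrandom penalty that lowers total MSE \citep{HK}.
It also covers MSE-reducing averages of jointly normal estimators with nonrandom weights.

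For continuous functions on a compact interval, let $\norm{f}=\sup_t\abs{f(t)}/w(t)$ with $w$ continuous and positive.
Then $\CS_2$ is the uniform band $\hat\theta_2(t)\pm z_{1-\alpha/2}s_1w(t)$.
Here \eqref{eqn:MSE} bounds the expected squared supremum error, which is a different condition from a pointwise MSE bound.

Our results do not cover non-normal estimators such as averages with random weights.
The example $(Z+0.47)_+$ shows that normality cannot simply be dropped.

\section{Coverage probability: scalar parameter}
\label{sec:scalar}

We need the scalar result of \citet{KL} with its exact threshold.
For $0\le b<1$, $s=\sqrt{1-b^2}$, and $z>0$, let $\CP(b,z)\equiv\Pr(\abs{b+sZ}\le z)$.
Differentiating,
\[
s^3\,\frac{\partial\CP(b,z)}{\partial b}
=(1+bz)\,\phi\Bigl(\frac{z+b}{s}\Bigr)-(1-bz)\,\phi\Bigl(\frac{z-b}{s}\Bigr).
\]
This is positive if $bz\ge1$.
If $0<bz<1$, it has the sign of
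\begin{equation}
\label{eqn:series}
\artanh(bz)-\frac{bz}{1-b^2}
=bz\sum_{j\ge1}\Bigl(\frac{z^{2j}}{2j+1}-1\Bigr)b^{2j}.
\end{equation}

\begin{lemma}
\label{res:scalar}
\textup{(a)} $\CP(b,z)$ is increasing in $b$ if $z\ge\sqrt3$, and decreasing in $b$ if $z\le1$.
If $z<\sqrt3$, then $\CP(b,z)<\Psi(z)$ for all small $b>0$.
\textup{(b)} For $a\in\R$ and $\sigma>0$, $\E\abs{a+\sigma Z}\ge\sqrt{2/\pi}\,\sqrt{a^2+\sigma^2}$.
\end{lemma}
\begin{proof}
Part (a) follows from the signs of the coefficients in \eqref{eqn:series}, using $3^j\ge2j+1$.
For (b), the derivative of $\E\abs{b+sZ}$ along $s=\sqrt{1-b^2}$ is $\Psi(b/s)-2(b/s)\phi(b/s)\ge0$, and the value at $b=0$ is $\sqrt{2/\pi}$.
\end{proof}

\section{Coverage probability: general norm}
\label{sec:main}

\subsection{Result and tools}

\begin{theorem}
\label{res:main}
If $\hat\theta_2$ is normal and satisfies \eqref{eqn:MSE}, then
\[
\Pr(\norm{\hat\theta_2-\theta}\le zs_1)\ge\Psi(z)\qquad\text{for all }z\ge\sqrt3 .
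\]
In every space $\mathcal B$, some such estimator attains equality, and for each $0<z<\sqrt3$ some such estimator violates the inequality.
\end{theorem}

In terms of confidence sets, Theorem~\ref{res:main} says the following.

\begin{corollary}
\label{res:CS2}
$\CS_2$ has CP at least $1-\alpha$ for every normal estimator satisfying \eqref{eqn:MSE} if and only if $1-\alpha\ge\Psi(\sqrt3)=0.9167\ldots$.
No ball centered at $\hat\theta_2$ with a smaller nonrandom radius has this property.
\end{corollary}

The proof takes place in finite dimensions.
Call $F:\R^d\to[0,\infty)$ a \emph{Gaussian seminorm} if $F(x)=N(\mu+Mx)$ for a seminorm $N$ on some $\R^n$, a vector $\mu$, and a matrix $M$.
We regard functions on $\R^d$ as random variables under $\gamma$.
By duality, $F$ is the maximum of the absolute values of a compact family of affine functions.
Let $\sigma$ be the largest standard deviation in this family.
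Then $F$ is convex and $\sigma$-Lipschitz, and after a rotation of coordinates,
\begin{equation}
\label{eqn:Y}
F\ge\abs{Y},\qquad Y\equiv b+\sigma x_1,
\end{equation}
for some $b\in\R$.
The distribution of $F$ has no atom above $\inf F$, because the boundary of a convex set has measure zero.

For a random variable $G$, let $h_G(v)\equiv\inf\{\rho:\Pr(G\le\rho)\ge\Phi(v)\}$, so that $h_G(Z)$ is distributed like $G$.

\begin{lemma}
\label{res:tangent}
If $G:\R^d\to\R$ is convex and $\sigma$-Lipschitz, then $h_G$ is nondecreasing, convex, and $\sigma$-Lipschitz.
If also $\Pr(G>r)=\bPhi(u)$ with $u\in\R$, then $h_G(u)=r$, and there is $s\in[0,\sigma]$ such that $h_G(v)\ge r+s(v-u)$ for all $v$.
\end{lemma}
\begin{proof}
\citet{Ehrhard} shows that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets.
Applied to the sets $\{G\le\rho\}$, this makes $h_G$ convex.
By Gaussian isoperimetry \citep{ST,Borell}, enlarging a set by distance $\epsilon$ raises $\Phi^{-1}\circ\gamma$ by at least $\epsilon$, which makes $h_G$ $\sigma$-Lipschitz.
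Finally, $h_G(u)\le r\le h_G(v)$ for $v>u$, so $h_G(u)=r$.
Take a supporting line at $u$.
\end{proof}

The next lemma is proved in the appendix.
When $\mu=0$, part (b) is the S-inequality of \citet{LO}.

\begin{lemma}
\label{res:cross}
Let $F$ be a Gaussian seminorm and $r>0$.
Let either \textup{(a)} $W=\sigma\abs{a+Z}$ with $a\ge0$, where $\sigma>0$ is as in \eqref{eqn:Y}, or \textup{(b)} $W=\tau\abs{Z}$ with any $\tau>0$.
If $\Pr(F\le r)=\Pr(W\le r)$, then
\[
\Pr(F\le\rho)\le\Pr(W\le\rho)\ \text{ for }0<\rho\le r,\qquad
\Pr(F\le\rho)\ge\Pr(W\le\rho)\ \text{ for }\rho\ge r .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{res:main}}

Let $e\in\mathcal B$ have norm one.
The estimators $\theta+s_1(b+\sqrt{1-b^2}Z)e$ have MSE $s_1^2$.
By Lemma~\ref{res:scalar}(a), they give all the sharpness claims in Theorem~\ref{res:main} and Corollary~\ref{res:CS2}.

For the inequality, let $s_1=1$.
By separability, $\norm{\hat\theta_2-\theta}$ is the increasing limit of $\max_{j\le n}\abs{\ell_j(\hat\theta_2-\theta)}$ for some unit-norm functionals $\ell_j$.
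It therefore suffices to treat a Gaussian seminorm $F$ with $\E F^2\le1$.
It also suffices to treat $z=\sqrt3$.
Indeed, that case gives either $\Pr(F\le\sqrt3)=1$ or $\Pr(F\le\sqrt3)=\Psi(\sqrt3/\tau)$ with $\tau\le1$, and Lemma~\ref{res:cross}(b) then covers larger $z$.

Put $r=\sqrt3$ and $\alpha_0=2\bPhi(r)$, and define $u=1.38344\ldots$ by $\bPhi(u)=\alpha_0$.
Suppose $\Pr(F>r)>\alpha_0$.
Since $\inf F\le1$, there is $r'>r$ with $\Pr(F>r')=\alpha_0$.
After multiplying $F$ by $r/r'$,
\begin{equation}
\label{eqn:contra}
\Pr(F>r)=\alpha_0,\qquad \E F^2<1 .
\end{equation}
We derive a contradiction.
By \eqref{eqn:Y} and \eqref{eqn:contra}, $b^2+\sigma^2<1$.
All decimals below are evaluations of the closed-form expressions shown.

\paragraph{Step 1: a bound that nearly suffices.}
Let $h=h_F$ and $k=h_{\abs Z}$.
By Lemmas~\ref{res:cross}(b) and~\ref{res:tangent}, $h\ge k$ on $(-\infty,u]$, and $h(v)\ge r+s(v-u)$ for some $s\in[0,\sigma]$.
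This line is positive for $v\ge0$.
Hence, for $0\le v\le u$,
\begin{equation}
\label{eqn:L}
\E F^2\ge L_v(s)+\int_{-\infty}^v(h^2-k^2)\phi,
\end{equation}
where
\begin{align*}
L_v(s)&\equiv\Phi(v)-2k(v)\phi(k(v))+3\bPhi(v)+2rM_1(v)s+M_2(v)s^2,\\
M_1(v)&\equiv\E[Z-u;Z>v]=\phi(v)-u\bPhi(v),\\
M_2(v)&\equiv\E[(Z-u)^2;Z>v]=(1+u^2)\bPhi(v)+(v-2u)\phi(v).
\end{align*}
Since $k(0)=z_{0.75}=0.67449$ and $k(z_{0.75})=z_{0.875}=1.15035$, to five decimals
\[
L_0(s)=1.57133-1.01422s+0.35313s^2,\qquad
L_{z_{0.75}}(s)=1.02639-0.09729s+0.06356s^2 .
\]
The first exceeds $1.002$ on $[0,0.765]$, so \eqref{eqn:contra} forces
\begin{equation}
\label{eqn:sigma}
\sigma>0.765 .
\end{equation}
The second exceeds $0.9891$ for all $s$.
For $0<\rho_0\le1$, the function $\min(h,\rho_0)^2-\min(k,\rho_0)^2$ vanishes above $z_{0.75}$ and is at most $h^2-k^2$ below $z_{0.75}$.
Thus \eqref{eqn:L} gives
\begin{equation}
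\label{eqn:near}
\E F^2>0.9891+\int_0^{\rho_0}2\rho\,[\Psi(\rho)-\Pr(F\le\rho)]\,d\rho .
\end{equation}

\paragraph{Step 2: the two sides and their overlap.}
Write $x=(x_1,w)$ and define
\[
F_\pm(x_1,w)\equiv\min_{t\ge0}F(x_1\pm t,w),\qquad
F_0(w)\equiv\min_{t\in\R}F(t,w).
\]
The minima exist by \eqref{eqn:Y}.
The functions $F_\pm$ are convex and $\sigma$-Lipschitz, and $\pm Y\le F_\pm\le F$.
To the right of a minimizer of $F(\cdot,w)$ we have $(F_+,F_-)=(F,F_0)$, and to its left $(F_+,F_-)=(F_0,F)$.
So
\begin{equation}
\label{eqn:maxmin}
\max(F_+,F_-)=F,\qquad\min(F_+,F_-)=F_0 .
\end{equation}
The variable $F_0$ is independent of $Y$.
It is also a Gaussian seminorm, because $\xi\mapsto\min_tN(\xi+tMe_1)$ is a seminorm, where $e_1$ is the first coordinate vector.
Fix $c=0.65$.

\paragraph{Step 3: the overlap cannot be large.}
Suppose $\Pr(F_0\le c)<\Psi(1.6)$, and let $\tau=c/1.6=0.40625$.
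Then $\Pr(F_0\le\rho)\le\Psi(\rho/\tau)$ for $0<\rho\le c$.
This is trivial if $\Pr(F_0\le c)=0$, and otherwise it follows from Lemma~\ref{res:cross}(b) with a scale larger than $\tau$.
Also $\Pr(\abs Y\le\rho)\le\Psi(\rho/\sigma)\le\Psi(\rho)/0.765$, by \eqref{eqn:sigma} and the concavity of $\Psi$ on $[0,\infty)$.
By independence,
\[
\Pr(F\le\rho)\le\Psi(\rho)\Psi(\rho/\tau)/0.765 .
\]
Take $\rho_0=1.18\tau<0.48$.
On $[0,\rho_0]$ we have $\Psi(\rho/\tau)\le\Psi(1.18)=0.7620$, and $\Psi(\rho)\ge0.765\rho$ because $\Psi(0.48)/0.48=0.7683$.
The integral in \eqref{eqn:near} is therefore at least
\begin{align*}
\int_0^{\rho_0}2\rho^2[0.765-\Psi(\rho/\tau)]\,d\rho
&=\tfrac23\tau^3\bigl\{t^3[0.765-\Psi(t)]+4\phi(0)-2(t^2+2)\phi(t)\bigr\}\Big|_{t=1.18}\\
&=\tfrac23\tau^3(0.25145\ldots)>0.0112 .
\end{align*}
This gives $\E F^2>1.0003$, contrary to \eqref{eqn:contra}.
Hence
\begin{equation}
\label{eqn:small}
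\Pr(F_0\le c)\ge\Psi(1.6).
\end{equation}

\paragraph{Step 4: a small overlap can be paid for.}
Let $g(t)\equiv(t_+^2-c^2)_+$, which is convex and nondecreasing.
By \eqref{eqn:maxmin},
\[
F^2=\min(F,c)^2+g(F_+)+g(F_-)-g(F_0).
\]
Since $F\ge\max(\abs Y,F_0)$, independence gives
\[
\E\min(F,c)^2\ge\E\min(\abs Y,c)^2+J,\qquad
J\equiv\int_0^c2\rho\Pr(\abs Y\le\rho)\Pr(F_0>\rho)\,d\rho .
\]
We claim that $J\ge\E g(F_0)$, so that
\begin{equation}
\label{eqn:split}
\E F^2\ge\E\min(\abs Y,c)^2+\E g(F_+)+\E g(F_-).
\end{equation}

First, $\Pr(\abs Y\le\rho)\ge0.7\rho$ for $0\le\rho\le c$.
To see this, increase $\abs b$ to $\sqrt{1-\sigma^2}$, and then use Lemma~\ref{res:scalar}(a) and \eqref{eqn:sigma} to reduce to the case $\sigma=0.765$, $b=\sqrt{1-0.765^2}$.
There $b<\sigma$, so $\abs Y$ has a decreasing density, and $\Pr(\abs Y\le c)/c=0.704$.

The claim is trivial if $\Pr(F_0\le c)=1$.
Otherwise, by \eqref{eqn:small}, $\Pr(F_0\le c)=\Psi(t)$ for some $t\ge1.6$.
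With $\tau=c/t$, Lemma~\ref{res:cross}(b) gives
\[
\E g(F_0)\le\tau^2\E(Z^2-t^2)_+,\qquad
J\ge\tfrac{1.4}{3}\tau^3\E\min(\abs Z,t)^3 .
\]
So it suffices that
\begin{equation}
\label{eqn:pay}
t\E(Z^2-t^2)_+\le\tfrac{1.4}{3}c\E\min(\abs Z,t)^3 .
\end{equation}
Here
\begin{align*}
\E(Z^2-t^2)_+&=2t\phi(t)+2(1-t^2)\bPhi(t)\le4\bPhi(t),\\
\E\min(\abs Z,t)^3&=4\phi(0)-2(t^2+2)\phi(t)+2t^3\bPhi(t),
\end{align*}
using the Mills ratio bound $t\phi(t)\le(1+t^2)\bPhi(t)$.
The left side of \eqref{eqn:pay} has derivative $\E(Z^2-t^2)_+-4t^2\bPhi(t)\le0$ for $t\ge1$, and the right side is increasing.
At $t=1.6$ the two sides are $0.294$ and $0.313$.
This proves \eqref{eqn:split}.

\paragraph{Step 5: replacing each side by a normal variable.}
Define $u_\pm$ by $\Pr(F_\pm>r)=\bPhi(u_\pm)$, and put $a_\pm\equiv r-\sigma u_\pm$.
Because $\pm Y\le F_\pm\le F$, we have $u\le u_\pm<\infty$ and $a_\pm\ge\pm b$.
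With $\Gamma(t)\equiv\E g(t+\sigma Z)$, we claim
\begin{equation}
\label{eqn:sides}
\E g(F_\pm)\ge\Gamma(a_\pm).
\end{equation}
Let $\xi=Z-u_\pm$.
By Lemma~\ref{res:tangent}, $\E g(F_\pm)\ge\E g(r+s\xi)$ for some $s\in[0,\sigma]$.
The right side is convex in $s$ and equals $\Gamma(a_\pm)$ at $s=\sigma$.
So it suffices that its derivative at $\sigma$ be negative.
Half that derivative is
\[
\E[(r+\sigma\xi)\xi;\,r+\sigma\xi>c]\le\E[(r+\sigma\xi)\xi;\,\xi>0.5-u],
\]
where the inequality discards only negative values, since $u-0.5<r-c$.
If $u_\pm=u$, the right side is $rM_1(0.5)+\sigma M_2(0.5)=-0.1295+0.1010\sigma<0$.
Increasing $u_\pm$ multiplies the density of $\xi$ by a constant times $e^{-(u_\pm-u)\xi}$.
The integrand has the sign of $\xi$, so the expectation stays negative.
This proves \eqref{eqn:sides}.

\paragraph{Step 6: the remaining scalar problem.}
Write $a_\pm=m\pm a$.
Then $m\ge0$ and $a-m\le b\le a+m$.
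By the symmetry between the two sides, assume $a\ge0$, and put $q\equiv\sqrt{a^2+\sigma^2}$.
Since $r-m=\sigma(u_++u_-)/2>0$, \eqref{eqn:maxmin} gives
\[
\alpha_0\le\bPhi(u_+)+\bPhi(u_-)=\Pr(\abs{a+\sigma Z}>r-m).
\]
By Lemma~\ref{res:scalar}(a), $r-m\le\sqrt3q$, that is,
\begin{equation}
\label{eqn:q}
q\ge1-m/\sqrt3>0 .
\end{equation}

Let $T(t)\equiv\E\min(\abs{t+\sigma Z},c)^2$.
This function increases with $\abs t$, and
\begin{equation}
\label{eqn:T}
T(t)+\Gamma(t)+\Gamma(-t)=t^2+\sigma^2 .
\end{equation}
Because $\abs b\ge(a-m)_+$, \eqref{eqn:split} and \eqref{eqn:sides} give $\E F^2\ge H(m)$, where
\[
H(y)\equiv T((a-y)_+)+\Gamma(y+a)+\Gamma(y-a),\qquad H(0)=q^2 .
\]
Let $\Lambda(t)\equiv\E\abs{t+\sigma Z}$, which is even and convex, and let $\epsilon\equiv c^2\phi(0)/\sigma$.
The density of $t+\sigma Z$ is at most $\phi(0)/\sigma$, so
\[
\Gamma'(t)=2\E[t+\sigma Z;\,t+\sigma Z>c]\ge2\E(t+\sigma Z)_+-\epsilon=t+\Lambda(t)-\epsilon .
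\]
For $y>a$, $H'(y)=\Gamma'(y+a)+\Gamma'(y-a)$.
For $0<y<a$, \eqref{eqn:T} gives $H'(y)=\Gamma'(a+y)+\Gamma'(a-y)-2(a-y)$.
In both cases, by convexity and Lemma~\ref{res:scalar}(b),
\[
H'(y)\ge2y+\Lambda(a+y)+\Lambda(a-y)-2\epsilon\ge2y+2\sqrt{2/\pi}\,q-2\epsilon .
\]
Integrating and using \eqref{eqn:q},
\begin{align*}
\E F^2&\ge q^2+2m\bigl(\sqrt{2/\pi}\,q-\epsilon\bigr)+m^2\\
&\ge1+2m\Bigl(\sqrt{\tfrac2\pi}-\tfrac1{\sqrt3}-\epsilon\Bigr)+m^2\Bigl(\tfrac43-2\sqrt{\tfrac{2}{3\pi}}\Bigr).
\end{align*}
By \eqref{eqn:sigma}, $\epsilon<0.2204<\sqrt{2/\pi}-1/\sqrt3=0.22053\ldots$, and the coefficient of $m^2$ is positive.
Thus $\E F^2\ge1$, contradicting \eqref{eqn:contra}. \qed

\section{Smaller CS based on the largest standard error}
\label{sec:smaller}

Applied to $\hat\theta_1$, Theorem~\ref{res:main} shows that $q_1\le z_{1-\alpha/2}s_1$ at levels of at least $\Psi(\sqrt3)$.
When this inequality is strict, Corollary~\ref{res:CS2} shows that \eqref{eqn:MSE} alone does not justify recentering the benchmark without enlarging it.
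Knowing $s_2$ in \eqref{eqn:s2} can remove this cost.

\subsection{CS definition and properties}

For $0<s_2\le S$, let $R_\alpha(S,s_2)$ be the $(1-\alpha)$-quantile of $\abs{\sqrt{S^2-s_2^2}+s_2Z}$.
Then $R_\alpha(s_1,s_2)$ is the half-length of the interval $\CI_5$ of \citet{KL}.
Define
\[
\CS_5\equiv\{t\in\mathcal B:\norm{t-\hat\theta_2}\le R_\alpha(s_1+0.4\alpha s_2,\,s_2)\}.
\]
At the $95\%$ level, this replaces $s_1$ by $s_1+0.02s_2$.

\begin{theorem}
\label{res:CS5}
Let $0<\alpha\le0.1$.
If $\hat\theta_2$ is normal and satisfies \eqref{eqn:MSE} and \eqref{eqn:s2} with $s_2>0$, then $\CS_5$ has CP at least $1-\alpha$.
In every space $\mathcal B$, any radius below $R_\alpha(s_1,s_2)$ undercovers for some such estimator.
\end{theorem}
\begin{proof}
The estimator $\theta+(\sqrt{s_1^2-s_2^2}+s_2Z)e$ with $\norm e=1$ proves the second claim.
For the first, approximate the norm as before, including functionals whose standard errors tend to $s_2$.
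By continuity of $R_\alpha$ and rescaling, it suffices to treat a Gaussian seminorm $F$ with $\sigma=s_2=1$.

Suppose coverage fails.
The radius exceeds $s_1\ge\inf F$, so $\Pr(F>r)=\alpha$ for some $r$ above the radius.
Define $a>0$ by $U(a,r)=1-\alpha$.
Then $S\equiv\sqrt{1+a^2}>s_1+0.4\alpha$.
We obtain a contradiction by showing $\E F^2\ge(S-0.4\alpha)^2$.

Let $u=z_{1-\alpha}>1.28$, $h=h_F$, and $k=h_{\abs{a+Z}}$.
By Lemmas~\ref{res:tangent} and~\ref{res:cross}(a), $h\ge k$ on $(-\infty,u]$, $h(v)\ge r+s(v-u)$ for some $s\in[0,1]$, and $k$ is convex and $1$-Lipschitz with $k(u)=r$.
Concavity of $\phi\circ\Phi^{-1}$ gives
\[
k'(v)=\frac{\phi(v)}{\phi(k(v)-a)+\phi(k(v)+a)}\ge\frac{\phi(v)}{2\phi(\Phi^{-1}(\bPhi(v)/2))}.
\]
The right side exceeds $0.695$ at $v=0.28$, so $0.695\le k'\le1$ on $[u-1,\infty)$.
Writing $\xi=v-u$, we have $h-k\ge-(1-s)\xi$ and $k\le r+\xi$ for $\xi>0$.
For $-1<\xi<0$, we have $h-k\ge(0.695-s)_+\abs\xi$ and $k\ge r+\xi$.
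Since $h^2-k^2\ge2k(h-k)$,
\[
\E F^2-S^2\ge-2(1-s)A+2(0.695-s)_+B,
\]
where, with $\xi=Z-u$,
\[
A\equiv\E[(r+\xi)\xi;\,\xi>0],\qquad B\equiv\E[(r+\xi)\abs\xi;\,-1<\xi<0].
\]
With $1.28$ in place of $u$, $A-B=0.1537-0.1153r$, which is negative because $r>1.64$.
As in Step~5, it stays negative for larger $u$.
Hence $\E F^2\ge S^2-0.61A$.

Finally, $A=\alpha+(r-u)\E(Z-u)_+$ and $r\le a+z_{1-\alpha/2}$.
Both $\E(Z-u)_+/\alpha$ and $z_{1-\alpha/2}-u=h_{\abs Z}(u)-u$ are nonincreasing in $u$, and at $\alpha=0.1$ they are below $0.474$ and $0.364$.
So $A\le\alpha(1.173+0.474a)\le1.27\alpha S$ by Cauchy--Schwarz, and
\[
\E F^2\ge S^2-0.78\alpha S\ge(S-0.4\alpha)^2 .\qedhere
\]
\end{proof}

\subsection{Example}

Take the Euclidean norm on $\R^{100}$, an unbiased estimator with identity covariance, and level $95\%$.
Then $s_1=10$ and $q_1=11.15$.
Recentering the benchmark ball can reduce its CP to $\Psi(1.115)\approx74\%$, and the smallest radius justified by \eqref{eqn:MSE} alone is $19.60$.
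If $s_2=1$, then $\CS_5$ has radius $11.615$, against the lower bound $11.595$.
If $s_2=1/2$, the radius is $10.820$, against the lower bound $10.810$.
In the last case $\CS_5$ is smaller than the benchmark, even if the two estimators have equal MSE.

\section{Conclusion}

For a normal estimator with a known MSE bound in any norm, the scalar critical value gives a valid confidence ball at every level from $2\Phi(\sqrt3)-1$ upward, and it cannot be reduced.
No information about the bias or covariance is needed.
When the largest standard error is known and well below the root MSE bound, $\CS_5$ is the better choice.

Two questions remain.
One is whether the term $0.4\alpha s_2$ in $\CS_5$ can be removed at conventional levels.
The other, also raised by \citet{KL}, is which non-normal estimators admit a similar guarantee.

\appendix
\section{Additional results and proofs}

We prove Lemma~\ref{res:cross} by the heat-flow method that \citet{BL} and \citet{BM} use for Gaussian isoperimetry, with slabs in place of half-spaces.
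A \emph{slab of half-width $r$} is a set $\{x:\abs{\beta+\nu'x}\le r\}$, where $\beta\in\R$ and $\nu$ is a unit vector.

\begin{lemma}
\label{res:bary}
If a Borel set $K$ lies in a slab of half-width $r$ and $\gamma(K)=U(a,r)$ with $a>0$, then
$\bigl|\int_Kx\,d\gamma\bigr|\le\phi(a-r)-\phi(a+r)=\abs{\partial_aU(a,r)}$.
\end{lemma}
\begin{proof}
Let $\eta=a-r\coth(ar)$ and $f(x)=(x-\eta)_+$.
The function $f\phi$ is log-concave, with equal positive values at $a-r$ and $a+r$.
So among intervals $I$ of length $2r$, the integral $\int_If\phi$ is largest at $I=[a-r,a+r]$, where it equals
\[
C(0)\equiv\phi(a-r)-\phi(a+r)-\eta U(a,r).
\]
For $t>0$, let $f_t(x)=\E f(e^{-t}x+\sqrt{1-e^{-2t}}Z)$ and $C(t)=\max_I\int_If_t\phi$.
The function $f_t$ is smooth and positive, it is log-concave because convolution preserves log-concavity, and $\phi\,\partial_tf_t=(\phi f_t')'$.
Since $(\log f_t\phi)''\le-1$, the maximizing interval $[x_-,x_+]$ is unique and smooth in $t$, and $f_t\phi$ has equal values at its endpoints.
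Therefore
\[
C'(t)=(f_t\phi)(x_+)\,\bigl[(\log f_t)'(x_+)-(\log f_t)'(x_-)\bigr]\le0 .
\]
Because $f_t\to f$ in $L^1(\gamma)$ as $t\to0$, we get $C(t)\le C(0)$.

Now fix a unit vector $\zeta$, and choose the sign of the slab's normal $\nu$ so that $\zeta'\nu=e^{-t}$ with $t\in[0,\infty]$.
Enlarging $K$ to the slab and conditioning on $\nu'x$ gives
\[
\int_K\zeta'x\,d\gamma-\eta\gamma(K)\le\int_If_t\phi\le C(0)
\]
for some $I$ of length $2r$; the case $t=\infty$ follows by taking a limit.
Substitute $\gamma(K)=U(a,r)$ and maximize over $\zeta$.
\end{proof}

\begin{lemma}
\label{res:slab}
If a closed set $K$ lies in a slab of half-width $r$ and $\gamma(K)=U(a,r)$ with $a\ge0$, then
$\gamma\{x:\operatorname{dist}(x,K)\le\rho-r\}\ge U(a,\rho)$ for all $\rho>r$.
\end{lemma}
\begin{proof}
If $K$ is the whole slab, equality holds.
Otherwise, being closed, $K$ omits a part of the slab of positive measure.
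Let $(B_t)$ be Brownian motion in $\R^d$, and put $U^t(a,\rho)=U(a/\sqrt t,\rho/\sqrt t)$ and $p(t,x)=\Pr(x+B_t\in K)$.
Then $0<p<U^t(0,r)$, so $p=U^t(A,r)$ defines a smooth function $A(t,x)>0$, with $A(1,0)=a$.
Lemma~\ref{res:bary}, applied to $(K-x)/\sqrt t$, gives $\abs{\nabla A}\le1$.

We have $\partial_tU^t=\frac12\partial_a^2U^t$ and $\partial_aU^t<0$ for $a>0$.
Also
\[
\omega(\rho)\equiv\frac{\partial_a^2U^t(A,\rho)}{\partial_aU^t(A,\rho)}=\frac{\rho\coth(A\rho/t)-A}{t}
\]
is increasing in $\rho$.
For $Q(t,x)\equiv U^t(A(t,x),\rho)$, the chain rule gives
\[
(\partial_t-\tfrac12\Delta)Q=\partial_aU^t(A,\rho)\,\bigl[\partial_tA-\tfrac12\Delta A+\tfrac12\omega(\rho)(1-\abs{\nabla A}^2)\bigr].
\]
The bracket vanishes at $\rho=r$, because $p$ solves the heat equation.
It is therefore nonnegative for $\rho>r$.
By It\^o's formula, $Q(1-s,B_s)$ is a bounded submartingale for $0\le s<1$, so $U(a,\rho)\le\E Q(t,B_{1-t})$ for $0<t<1$.

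Consider a path with $\operatorname{dist}(B_1,K)>\rho-r$, and choose $\rho-r<\delta<\delta'<\operatorname{dist}(B_1,K)$.
For small $t$, normal tail bounds give
\[
p(t,B_{1-t})\le\gamma\{x:\abs x>\delta'/\sqrt t\}<U^t(r+\delta,r).
\]
Hence $A(t,B_{1-t})>r+\delta$, and $Q(t,B_{1-t})\le U^t(r+\delta,\rho)\to0$.
Since $Q\le1$ on all other paths, letting $t\to0$ gives $U(a,\rho)\le\Pr(\operatorname{dist}(B_1,K)\le\rho-r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{res:cross}]
In both parts $0<\Pr(F\le r)<1$, so $\sigma>0$, and we may rescale to $\sigma=1$.

(a) By \eqref{eqn:Y}, the closed set $\{F\le r\}$ lies in a slab of half-width $r$.
For $\rho>r$, its $(\rho-r)$-neighborhood lies in $\{F\le\rho\}$, so Lemma~\ref{res:slab} gives the claim.
If the claim failed at some $\rho<r$, then $\Pr(F\le\rho)=U(a',\rho)$ with $0\le a'<a$.
The case just proved would give $\Pr(F\le r)\ge U(a',r)>U(a,r)$, a contradiction.

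(b) By \eqref{eqn:Y}, $\tau\ge1$ and $\Pr(F\le r)=U(a,r)$ for some $a\ge0$.
If $\tau=1$, then $a=0$ and (a) applies.
Otherwise $a>0$, and by (a) it suffices to show that $D(\rho)\equiv U(a,\rho)-\Psi(\rho/\tau)$ has the sign of $\rho-r$.
The log ratio of the two densities is a constant plus $\log\cosh(a\rho)-(1-\tau^{-2})\rho^2/2$.
This is strictly concave in $\rho^2$ and tends to $-\infty$.
So $D$ first decreases (possibly on an empty interval), then increases, and then decreases.
Since $D(0)=D(\infty)=0$, it has at most one zero in $(0,\infty)$, where it passes from negative to positive.
That zero is $r$.
\end{proof}

\end{document}
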